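# The standard remedies for the Bayesian 'star paradox' can make a false clade certain

Claude

*Autonomous unpublished manuscript*

Keywords: phylogenetic trees, Bayesian statistics, star trees, polytomy prior

## Abstract

Two remedies have been proposed for the 'star paradox' of Bayesian phylogenetics: give prior probability to unresolved trees, or shrink the prior on internal branch lengths as the sequence length $n$ grows. For the two-state symmetric model on any fixed number $m\ge 7$ of taxa, we prove that both replace an occasional error by an asymptotically certain one. There are binary trees, depending on $n$, that an ordinary prior recovers, but on which the remedy gives a conflicting clade posterior probability tending to 1. Under a unimodality condition and a tail condition, the same is true of every prior with independent, identically distributed internal branch lengths that removes the paradox.

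We then construct a fixed prior without this defect. The total posterior probability of trees containing a false clade tends to 0, uniformly over all generating trees whose branch lengths are bounded and whose pendant lengths are bounded away from 0. This prior also detects every true edge longer than a constant times $\sqrt{(\log\log n)^{1+\beta}/n}$, where $\beta>0$ can be chosen freely.

## 1. Introduction

Lewis, Holder and Holsinger (2005) and Yang and Rannala (2005) drew attention to the fact that sequences generated on a star tree can give one binary tree a posterior probability close to 1. Kolaczkowski and Thornton (2006) questioned whether this would survive in very long sequences. Steel and Matsen (2007) proved that it does, for three taxa. Yang (2007) and Susko (2008) then found the limiting distributions for three and four taxa, and Falconnet (2010) widened the class of priors. Susko (2015) studied the resulting biases on larger trees, and Yang and Zhu (2018) treated misspecified models.

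The practical question behind this work is how to choose a prior so that false clades are not strongly supported. There are two standard answers. The *polytomy prior* of Lewis, Holder and Holsinger (2005) gives positive probability to unresolved trees. The *data-size dependent prior* of Yang (2007) makes the internal branch lengths exponential with mean proportional to $n^{-\gamma}$, where $\frac12<\gamma<1$. Both are regarded as resolving the paradox. The objections to them have concerned their interpretation and their sensitivity to tuning (Autzen 2016; Yang and Zhu 2018).

However, a remedy has to work near the star tree as well as on it. Here we ask whether these remedies do, and whether any prior can. Throughout, the number of taxa is fixed, and the data are generated and analysed under the two-state symmetric model.

The first answer is negative. On seven or more taxa, any prior in a broad class containing both remedies either retains the star paradox or has a worse one. In the second case there are binary trees, depending on $n$, on which it becomes certain of a clade that contradicts the true tree, although an ordinary prior recovers that tree (Theorem 2.2). For Yang's prior, a single fixed six-taxon tree with one polytomy gives a false clade whose posterior probability tends to 1 almost surely (Theorem 2.3).

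The second answer is positive. A fixed prior that treats internal edges according to the rank of their lengths suppresses all false clades, however short the true internal edges may be (Theorem 3.1). This holds uniformly over trees whose branch lengths are bounded and whose pendant lengths are bounded away from 0. The prior's power to detect true edges is close to the best possible for any method that eventually rejects false clades.

Several of the ideas have relatives in regression. Consistent model selection is known to behave non-uniformly near submodels (Leeb and Pötscher 2005). That forces a method to miss short true edges, but it does not force it to assert false ones, as Theorem 3.1 shows. The mechanism in Theorem 2.3 is a failure of the 'irrepresentable condition' for the lasso (Zhao and Yu 2006). Rank-dependent penalties appear in the SLOPE estimator (Bogdan et al. 2015). In phylogenetics, Zhang, Dinh and Matsen (2021) used an adaptive lasso to detect zero-length edges consistently at a fixed tree.

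## 2. Analysis of the two remedies

Fix $m\ge4$ taxa and put $d=m-3$. Trees are unrooted, and we use 'clade' and 'split' interchangeably for a bipartition with at least two taxa on each side. A *tree* is a pair $\theta=(t,s)$. Here $s\in(0,\infty)^m$ lists the pendant lengths, and $t=(t_S)$ is a *tree vector*: a non-negative vector indexed by splits, with pairwise compatible support. A split $S$ is *false* for $\theta$ if $t_S=0$. The stars are the trees with $t=0$. For $b>1$, let $\Theta_b$ be the compact set of trees with all $t_S\le b$ and all $s_i\in[1/b,b]$.

Sites are independent, with states $\sigma_i=\pm1$, and we identify a site pattern with its negative. The pattern distribution $p_\theta$ is determined by the moments

$$
\mathbb E_\theta\prod_{i\in V}\sigma_i=\exp\Big(-2\sum_{S:\,|S\cap V|\text{ odd}}t_S-2\sum_{i\in V}s_i\Big),\qquad |V|\text{ even}. \tag{1}
$$

The linear map from $\theta$ to these exponents is invertible; this is the Hadamard conjugation of Hendy and Penny (1993). So (1), extended to all real vectors $\theta$, is a diffeomorphism onto the set of signed distributions with positive even moments. In particular, the Fisher information $I$ is positive definite at every tree. We write

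$$K=I_{tt}-I_{ts}I_{ss}^{-1}I_{st}$$

for the information about $t$ when $s$ is unknown.

Let $q$ be the vector of pattern frequencies in $n$ sites, and normalise the likelihood as $L(\theta)=\exp(-n\,d_{KL}(q,p_\theta))$. We write $\Pi(S|q)$ for the posterior probability that $t_S>0$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

Let $\theta^0\in\Theta_b$ and $\xi^2=n|q-p_{\theta^0}|^2$. By compactness and smoothness of the inverse of (1), every tree $\theta$ satisfies $|p_\theta-p_{\theta^0}|\ge c\min(|\theta-\theta^0|,1)$. Pinsker's inequality and the bound $d_{KL}\le\chi^2$ therefore give

$$
\begin{aligned}
L(\theta)&\le \exp\big(C\xi^2-cn\min(|\theta-\theta^0|^2,1)\big)&&\text{for all trees }\theta,\\
L(\theta)&\ge \exp\big(-C\xi^2-Cn|\theta-\theta^0|^2\big)&&\text{for }\theta\in\Theta_{2b},
\end{aligned}\tag{2}
$$

with constants depending only on $m$ and $b$.

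Call a fixed prior on binary trees *ordinary* if, on every binary topology, it has a density that is bounded above, and bounded away from 0 on each $\Theta_b$. The usual exponential priors are ordinary. For these priors the star paradox is limited in the following sense. All lemmas are proved in the Appendix.

**Lemma 2.1.** *Let $\Pi$ be ordinary, and generate $n$ sites on $\theta_n\in\Theta_b$.*

*(i) If $S_n$ is false for $\theta_n$, then $\limsup_n\mathbb P(\Pi(S_n|q)>1-\epsilon)\to0$ as $\epsilon\to0$.*

*(ii) If $\theta_n$ is binary and $\sqrt n$ times its shortest edge length tends to infinity, then the posterior probability of its topology tends to 1 in probability.*

We now describe a class containing both remedies. Let $G_n$ be a probability distribution on $[0,\infty)$, possibly with an atom at 0. Choose a binary topology uniformly, give its internal edges independent lengths from $G_n$, and let $\mu_n$ be the law of the resulting tree vector. A *product prior* is a sequence

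$$\Pi_n(d\theta)\propto\rho(t,s)\,\mu_n(dt)\,ds. \tag{3}$$

The fixed function $\rho$ allows for the pendant lengths and for unequal weights on topologies. We require it to be bounded away from 0 on each $\Theta_b$, and bounded above by a continuous integrable function of $s$. We also require two conditions on $G_n$.

- **(G1)** There is $a>0$ such that $G_n(\lambda E)\ge\lambda^aG_n(E)$ for all $n$, all $\lambda\in(0,1]$ and all Borel sets $E$.
- **(G2)** For some $u>0$, $\log G_n([u,2u])=o(n)$.

Condition (G1) is the generalised unimodality of Olshen and Savage (1970). It holds for any mixture of an atom at 0, non-increasing densities and gamma densities of bounded shape, whatever their scales. Condition (G2) says that the prior does not overrule the data. By (G1), it then holds for all smaller $u$ too.

The behaviour of a product prior is decided by one further condition:

- **(G3)** For every $\epsilon>0$, $\;G_n([0,\epsilon n^{-1/2}])/G_n([0,n^{-1/2}])\to1$.

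The polytomy prior with exponential branch lengths satisfies all three conditions: take $G_n$ to be a fixed mixture of an atom at 0 and an exponential distribution. Yang's prior satisfies them as well.

**Theorem 2.2.** *Let $m\ge7$. There is $b=b(m)$ such that the following holds for every product prior satisfying (G1) and (G2).*

*(a) If (G3) fails, the star paradox persists. For every star tree, every split $S$ and every $\epsilon>0$, the probability that $\Pi_n(S|q)>1-\epsilon$ does not tend to 0.*

*(b) If (G3) holds, there are binary trees $\theta_n\in\Theta_b$, and splits $S_n$ incompatible with $\theta_n$, such that for $n$ sites generated on $\theta_n$,*

$$\Pi_n(S_n|q)\to1\quad\text{in probability}.$$

*Moreover, $\sqrt n$ times the shortest edge length of $\theta_n$ tends to infinity, so every ordinary prior recovers these trees.*

For Yang's prior the tree need not depend on $n$.

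**Theorem 2.3.** *There is a six-taxon tree $\theta^0$ with one polytomy, and a split $S$ that is false for it, with the following property. For every product prior in which $G_n$ is exponential with a rate $\lambda_n$ satisfying $\sqrt{n\log n}\ll\lambda_n\ll n$, we have $\Pi_n(S|q)\to1$ almost surely under $\theta^0$.*

The reason for part (b) is easiest to see for the polytomy prior on seven taxa. The true tree has clades $\{1,2\}$, $\{3,4\}$ and $\{1,2,3,4,5\}$, with edge lengths in the ratio $7:7:1$, and a shorter edge for $\{1,2,5\}$. The prior charges about the same price for each internal edge. When the data can pay for only one, the best choice is the false clade $\{1,2,3,4\}$, which explains part of each of three true edges.

*Proof of Theorem 2.2.* We measure internal lengths in units of $n^{-1/2}$, writing $y=\sqrt n\,t$. Put

$$\nu_n(E)=G_n(n^{-1/2}E)/G_n([0,n^{-1/2}]).$$

This is well defined for large $n$, and by (G1),

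$$\nu_n([0,1])=1,\qquad \nu_n([0,y])\le y^a\quad(y\ge1). \tag{4}$$

For a binary topology $T$, regarded as a set of $d$ splits, let $\nu_n^T$ be the product of copies of $\nu_n$ in the coordinates $S\in T$, with all other coordinates zero. The first step is to integrate out the pendant lengths.

**Lemma 2.4.** *Fix a star $(0,s^0)$, with pattern distribution $p^0$ and information matrix $K$. There is a smooth vector function $x(q)$, defined near $p^0$, with*

$$x(p_{(u,s^0)})=Ku+O(|u|^2)\quad\text{as }u\to0,$$

*and with the following property. For each $\eta\in(0,1)$ there are $\delta,C>0$ such that, if $q\to p^0$ in probability and $X=\sqrt n\,x(q)$, then with probability tending to 1, every split $S$ satisfies*

$$
1-\Pi_n(S|q)\le o(1)+C\,\frac{\sum_T\int_{y_S=0}\exp\big(X\cdot y-\frac{1-\eta}2\,y^\top Ky\big)\,d\nu_n^T}{\sum_T\int_{y_S>0,\ \max y\le\delta\sqrt n}\exp\big(X\cdot y-\frac{1+\eta}2\,y^\top Ky\big)\,d\nu_n^T}. \tag{5}
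$$

**Part (a).** If (G3) fails, there is $\epsilon_0>0$ with $\nu_n([\epsilon_0,1])\ge\epsilon_0$ for infinitely many $n$. Since $K$ is invertible, the derivative of $x$ at $p^0$ is onto. So under the star, $X$ converges in distribution to a non-degenerate normal vector. For each $r>0$, the event

$$X_S\ge r,\qquad |X_{S'}|\le1\quad\text{for all }S'\ne S$$

therefore has a positive limiting probability.

Take $\eta=\frac12$. On this event the numerator in (5) is bounded independently of $r$ and $n$, by (4). For the values of $n$ above, the denominator is at least $c\,\epsilon_0e^{r\epsilon_0}$. Taking $r$ large proves (a).

**Part (b).** Assume (G3). We first find how large a score $X_S$ must be before the posterior accepts the edge $S$. For real $x$ and $k>0$, let

$$Z_n(x,k)=\int e^{xy-ky^2/2}\,\nu_n(dy),\qquad W_n(x)=\int_{[0,1]}e^{xy}\,\nu_n(dy).$$

**Lemma 2.5.** *Assume (G1)–(G3). There is a sequence $M=M_n\to\infty$ such that, for each $k>0$ and all large $n$, the equation $Z_n(x,k)=e^{M}$ has a unique solution $x=\tau_n(k)$. For fixed $k,k'>0$ and $\eta\in(0,1)$, and all large $n$:*

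*(i) $M^2\le\tau_n(k)=o(\sqrt n)$;*

*(ii) if $k\le k'$, then $\tau_n(k)\le\tau_n(k')\le(1+o(1))\sqrt{k'/k}\;\tau_n(k)$;*

*(iii) $|\log W_n(r\tau_n(k))|\le|r|(M+k/2)$ for all real $r\le1$;*

*(iv) $Z_n(x,k)\le2W_n(x)$ for all $x\le(1-\eta)\tau_n(k)$;*

*(v) if $\tau_n(k')\ge1.1\,\tau_n(k)$, then $Z_n((1+\eta)\tau_n(k),k)\ge e^{\eta M^2}$.*

Next we choose stars for which $K$ is almost explicit. Let $Y=\{1,\dots,m-2\}$, call the other two taxa $o$ and $o'$, and name each split by its side not containing $o'$. A split is *inner* if it is a subset of $Y$, and *outer* if it contains $o$. The splits compatible with $Y$ are exactly the inner ones.

Given positive weights $(w_i)_{i\in Y}$, put

$$w(U)=\sum_{i\in U}w_i,\qquad k(U)=\sum_{i<j,\ i,j\in U}w_iw_j\qquad(U\subseteq Y).$$

For an outer split $S$, put $k(S)=1$.

**Lemma 2.6.** *Let $m\ge6$. For any positive weights and any $\eta\in(0,1)$, there are $\kappa_0>0$ and stars depending continuously on $\kappa\in(0,\kappa_0]$ whose information matrices satisfy:*

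*(i) $|K_{US}/\kappa-k(U\cap S)|\le\eta$ for inner $U$ and inner $S$;*

*(ii) $|K_{US}/\kappa+\frac12w(U\cap S)\,w(U\setminus S)|\le\eta$ for inner $U$ and outer $S$;*

*(iii) $t^\top Kt\ge(1-\eta)\kappa\sum_Sk(S)\,t_S^2$ for every tree vector $t$.*

We use one of two designs, depending on the prior. In each, the taxa in a set $E$ have a small weight $\omega$, and the other taxa of $Y$ have weight 1. Put

$$A=\{1,2\},\qquad B=\{3,4\}\cup E,\qquad S^*=A\cup B.$$

Each design also specifies a tree vector $h$.

| Design | $E$ | Non-zero entries of $h$ | $S^*$ |
|---|---|---|---|
| I | $Y\setminus\{1,2,3,4\}$ | $h_A=h_B=1$ | $Y$ |
| II | $Y\setminus\{1,2,3,4,5\}$ | $h_A=h_B=7,\ h_Y=1$ | $Y\setminus\{5\}$ |

For inner $S$, let $H(S)=\sum_Uh_U\,k(U\cap S)$. Up to scale, this approximates the score of $S$ when the true internal lengths are proportional to $h$. Call $\varphi:(0,\infty)\to(0,\infty)$ *admissible* if $\varphi(k)$ is non-decreasing and $\varphi(k)/\sqrt k$ is non-increasing.

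**Lemma 2.7.** *(i) If $\varphi$ is admissible and $\kappa_0>0$, then some $\kappa\in[\kappa_0/36,\kappa_0]$ satisfies*

$$\text{(I)}\quad\varphi(6\kappa)\le1.98\,\varphi(\kappa)\qquad\text{or}\qquad\text{(II)}\quad\varphi(10\kappa)\ge1.21\,\varphi(6\kappa).$$

*(ii) There are $\omega,\eta_0\in(0,1)$, depending only on $m$, for which $k(S^*)\le6.5$ in both designs and the following holds. Whenever an admissible $\varphi$ and a number $\kappa>0$ satisfy (I) or (II), the design of the same name satisfies*

$$\frac{H(S)}{\varphi(\kappa k(S))}\le(1-\eta_0)\frac{H(S^*)}{\varphi(\kappa k(S^*))}\qquad\text{for all inner }S\ne S^*.$$

*Choice of the trees.* Fix these $\omega$ and $\eta_0$. Let $\eta>0$ be sufficiently small in terms of $m$; the constants in the terms $O(\eta)$ below depend only on $m$. Take $\kappa_0$ from Lemma 2.6, valid for both designs. Choose $b$ so that $\Theta_b$ contains the corresponding stars for all $\kappa\in[\kappa_0/36,\kappa_0]$. None of these choices depends on the prior.

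Let $e_n$ be the infimum of $\mathbb E_\theta[1-\Pi_n(S|q)]$ over binary $\theta\in\Theta_b$ with all internal edges at least $M_n/\sqrt n$, and over splits $S$ incompatible with $\theta$. It suffices to show that $e_n\to0$. We show that every subsequence has a further subsequence along which this holds.

By Lemma 2.5(ii) and a diagonal argument, we may assume that $\tau_n(k)/\tau_n(1)\to\varphi(k)$ for every $k>0$, where $\varphi$ is admissible. Lemma 2.7(i) selects $\kappa$ and a design, and hence a star $(0,s^0)$.

The split $A\cup\{o\}$ in Design I, or $A\cup\{5\}$ in Design II, is compatible with the support of $h$ and incompatible with $S^*$. So the support of $h$ extends to a binary topology incompatible with $S^*$. Let $h'$ be the indicator vector of this topology, and choose $\epsilon>0$ so that all entries of $\epsilon Kh'$ have modulus at most $\eta\kappa$. Put $\tau^*=\tau_n(\kappa k(S^*))$, and generate the data on

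$$\theta_n=(u_n/\sqrt n,\ s^0),\qquad u_n=\frac{(1+\eta_0/2)\,\tau^*}{\kappa H(S^*)}\,(h+\epsilon h').$$

By Lemma 2.5(i), these trees converge to the star, and for large $n$ they are among those allowed in the definition of $e_n$.

*The scores.* Since $q=p_{\theta_n}+O_P(n^{-1/2})$, Lemmas 2.4 and 2.5(i) give $X=Ku_n+o_P(\tau^*)$. By Lemma 2.6, with probability tending to 1, we have $|X|\le C\tau^*$ and

$$
\frac{X_S}{\tau^*}=\Big(1+\frac{\eta_0}2\Big)\frac{H(S)}{H(S^*)}+O(\eta)\quad(S\text{ inner}),\qquad \frac{X_S}{\tau^*}\le O(\eta)\quad(S\text{ outer}). \tag{6}
$$

Put $k_S^-=(1-\eta)^2\kappa k(S)$ and $k^+=(1+\eta)K_{S^*S^*}$. By admissibility,

$$\lim\frac{\tau_n(k_S^-)}{\tau^*}=(1+O(\eta))\frac{\varphi(\kappa k(S))}{\varphi(\kappa k(S^*))},\qquad\lim\frac{\tau_n(k^+)}{\tau^*}=1+O(\eta),$$

and these limits are bounded away from 0 and infinity in terms of $m$. As $\eta$ is small, (6) and Lemma 2.7(ii) yield

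$$X_S\le(1-\eta)\tau_n(k_S^-)\quad(S\ne S^*),\qquad X_{S^*}\ge(1+2\eta)\tau_n(k^+). \tag{7}$$

Thus the false split $S^*$ is the only one above its threshold.

*The posterior.* Apply (5) to $S^*$. By Lemma 2.6(iii), (7) and Lemma 2.5(iv), and since $\nu_n(\{0\})\le1$, the numerator is at most

$$\sum_T\prod_{S\in T\setminus\{S^*\}}Z_n(X_S,k_S^-)\le2^d\sum_T\prod_{S\in T\setminus\{S^*\}}W_n(X_S).$$

For the denominator, take any binary topology $T'$ containing $S^*$, and restrict its other coordinates to $[0,1]$. On this set,

$$\tfrac{1+\eta}2\,y^\top Ky\le\tfrac12k^+y_{S^*}^2+Cy_{S^*}+C.$$

Put $x^*=(1+\eta)\tau_n(k^+)$ and $Z^*=Z_n(x^*,k^+)\ge e^M$. By (7), $X_{S^*}-C\ge x^*$ for large $n$. The point $y=0$ contributes at most 1 to $Z^*$. Since $x^*=o(\sqrt n)$, the range $y>\delta\sqrt n$ contributes $o(1)$, by (4). So the denominator is at least

$$c\,Z^*\prod_{S\in T'\setminus\{S^*\}}W_n(X_S).$$

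For each $T$, choose $T'$ to contain $S^*$ and every split of $T$ that is compatible with $S^*$. Cancelling common factors gives

$$
1-\Pi_n(S^*|q)\le o(1)+\frac C{Z^*}\max_T\ \prod_{S\in T\setminus T'}W_n(X_S)\prod_{S\in T'\setminus(T\cup\{S^*\})}\frac1{W_n(X_S)}. \tag{8}
$$

There are at most $2d$ factors in the two products.

In Design I we have $S^*=Y$. The splits in the first product are then outer, so $X_S\le O(\eta)\tau^*$ by (6). Those in the second are inner, so $X_S\ge-O(\eta)\tau^*$. Since $W_n$ is non-decreasing, Lemma 2.5(iii) bounds each factor by $e^{O(\eta)M}$. As $Z^*\ge e^M$ and $\eta$ is small, the right side of (8) tends to 0.

In Design II, each factor is at most $e^{CM}$, by (7), the bound $|X|\le C\tau^*$ and Lemma 2.5(iii). Also $k^+\le7\kappa$, so (II) gives

$$\frac{\varphi(10\kappa)}{\varphi(k^+)}\ge1.21\sqrt{6/7}>1.1.$$

Lemma 2.5(v) now gives $Z^*\ge e^{\eta M^2}$, and again the right side of (8) tends to 0.

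Hence $e_n\to0$. The statement about ordinary priors is Lemma 2.1(ii). $\square$

*Proof of Theorem 2.3.* Apply Lemma 2.6 with $m=6$, unit weights and small $\eta$. Form $\theta^0$ by adding to the resulting star the edges $A=\{1,2\}$ and $B=\{3,4\}$, each of a small fixed length $\epsilon$. The polytomy of $\theta^0$ has three resolutions: $Y$, $A\cup\{o\}$ and $B\cup\{o\}$.

By continuity, for small $\epsilon$ the following entries of $K/\kappa$ at $\theta^0$ are within $2\eta$ of the values shown.

| | $A$ | $B$ | $Y$ | $A\cup\{o\}$ | $B\cup\{o\}$ |
|---|---|---|---|---|---|
| $A$ | 1 | 0 | 1 | 0 | 0 |
| $B$ | 0 | 1 | 1 | 0 | 0 |

Put $N=\lambda_n^2/n$, so that $\log n\ll N\ll n$. By Hoeffding's inequality and the Borel–Cantelli lemma, $\xi^2=O(\log n)$ almost surely. On the binary topologies, the posterior density is proportional to $\rho(\theta)R(\theta)$, where

$$R(\theta)=L(\theta)\exp\Big(-\lambda_n\sum_S(t_S-t_S^0)\Big).$$

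Write $\theta=\theta^0+(\lambda_n/n)v$. Taylor expansion gives, uniformly for bounded $v$,

$$\log R(\theta)=-N\big(J(v)+o(1)\big),\qquad J(v)=\tfrac12v^\top Iv+\sum_Sv_S,$$

where the sum is over internal coordinates.

The other trees are negligible. If $|\theta-\theta^0|\le1$, then (2) gives $\log R\le C\xi^2-cN|v|^2+CN|v|$, which is below $-N$ once $|v|$ exceeds a large constant. The trees with $|\theta-\theta^0|>1$ contribute at most $C\exp(C\xi^2-cn+2\epsilon\lambda_n)\le e^{-N}$ to $\int\rho R$.

For bounded $v$ and large $n$, only the three resolutions of $\theta^0$ occur. Volume factors are $e^{o(N)}$, and $J(0)=0$. So the resolution $S$ has mass $\exp(-N(J_S+o(1)))$, where $J_S\le0$ is the minimum of $J$ with $v_S\ge0$, with $v_A$, $v_B$ and the pendant coordinates free, and with all other coordinates zero.

Minimising over the pendant coordinates replaces $I$ by $K$. On the common face $v_S=0$, the minimum $J_0$ is attained where $v_A$ and $v_B$ are both $-(1+O(\eta))/\kappa$. At this point the derivative in the direction $v_S$ is

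$$1+K_{SA}v_A+K_{SB}v_B.$$

This equals $-1+O(\eta)$ for $S=Y$, and $1+O(\eta)$ for the other two resolutions. By convexity, $J_Y<J_0$, while $J_S=J_0$ for the other two. Hence $\Pi_n(Y|q)\to1$ almost surely. $\square$

## 3. A prior that removes the paradox uniformly

The seven-taxon example suggests a repair. If each edge costs far more than all the later ones together, then data that can pay for a false compromise can also pay for the edges that correct it.

Fix $\beta>0$, and put

$$\psi_j(t)=\big[\log(e+|\log t|)\big]^{1+\beta/j},\qquad j=1,\dots,d.$$

The *ranked prior* gives positive probability to every topology, resolved or not. On a topology with $k$ internal edges, of lengths $t_{(1)}\ge\dots\ge t_{(k)}$, its density is proportional to

$$e^{-\sum_is_i}\prod_{j=1}^k\frac{e^{-\psi_j(t_{(j)})}}{t_{(j)}}. \tag{9}$$

Each function $e^{-\psi_j(t)}/t$ is integrable, as the substitution $v=\log t$ shows. So this is a proper prior. It depends on neither $n$ nor $b$.

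**Theorem 3.1.** *Let $m\ge4$, $\beta>0$ and $b>1$, and use the ranked prior. There is a constant $C_*$, and for each $\epsilon>0$ an integer $n_0$, with the following property. For every generating tree $\theta^0\in\Theta_b$, with probability at least $1-\epsilon$, simultaneously for all $n\ge n_0$, the posterior gives probability at least $1-1/\log n$ to the set of trees that*

*(i) contain no split that is false for $\theta^0$, and*

*(ii) contain every split whose length in $\theta^0$ is at least $C_*\sqrt{(\log\log n)^{1+\beta}/n}$.*

*Proof.* Put $\ell=\log\log n$ and $\ell_j=\ell^{1+\beta/j}$, so that

$$\ell_1\gg\ell_2\gg\dots\gg\ell_{d+1}\gg\ell.$$

All constants in this proof depend only on $m$, $\beta$ and $b$.

By Hoeffding's maximal inequality, the probability that a given pattern count deviates from its mean by more than $\sqrt{2^{i+1}\log i}$ for some $n\le2^{i+1}$ is at most $2i^{-2}$. Summing over patterns and over the blocks $2^i\le n<2^{i+1}$ shows that

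$$\xi^2\le C\ell\quad\text{for all }n\ge n_0$$

with probability tending to 1 as $n_0\to\infty$, uniformly in $\theta^0$. The rest of the proof is deterministic on this event.

*Cells.* Let $\delta=n^{-1/2}$. Group the trees into *cells* according to the integer vector $z=\lceil\theta/\delta\rceil$. The trees in a cell share a topology. Let $z^0$ be the cell of $\theta^0$, put $\Delta=|z-z^0|^2$, and let $z_{(j)}$ be the $j$th largest internal coordinate of $z$, counting zeros.

A cell within $\Theta_{2b}$ having $k$ internal edges satisfies

$$\log\Pi(z)=m\log\delta-\sum_{j=1}^k\big[\log z_{(j)}+\psi_j(\delta z_{(j)})\big]+O(\ell). \tag{10}$$

To see this, note that $\psi_j(t)$ is a Lipschitz function of $\log t$. The lower bound follows by restricting each positive internal coordinate to $(\delta(z_S-\frac12),\delta z_S]$. For the upper bound, the coordinates with $z_S\ge2$ vary by at most a factor of 2 and occupy the first ranks. For those with $z_S=1$, sum over their orderings and use

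$$\int_0^\delta\frac{e^{-\psi_j(t)}}t\,dt\le(e+|\log\delta|)\,e^{-\psi_j(\delta)}.$$

This holds for large $n$ because $(e+v)^2\exp(-\psi_j(e^{-v}))$ is eventually decreasing in $v$.

By (2) and (10), the integral of $L$ against the prior over $z^0$ is at least $n^{-C}$. Put $D=C_1\sqrt{\log n}$ with $C_1$ large. Then (2) shows that the cells with $\Delta>D^2$ have total posterior probability at most $1/n$. Call the remaining cells *near*. There are $e^{O(\ell)}$ of them, and they lie in $\Theta_{2b}$ for large $n$.

*The cost of each rank.* For a near cell, $|z_{(j)}-z^0_{(j)}|\le D$ for all $j$. Put

$$\hat z_j=\max(z^0_{(j)},1),\qquad a_j=\log\hat z_j+\psi_j(\delta\hat z_j)\ge0.$$

Since $\log D=O(\ell)$, the $j$th summand in (10) is $a_j+O(\ell)$. Let $P(z)=\delta^{-m}\int_zL\,d\Pi$. By (2), a near cell with $k$ internal edges satisfies

$$-\sum_{j\le k}a_j-C\Delta-O(\ell)\le\log P(z)\le-\sum_{j\le k}a_j-c\Delta+O(\ell). \tag{11}$$

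Also, since $\psi_j(\delta)\sim\ell_j$,

$$a_j=(1+o(1))\,\ell_j\qquad\text{whenever }z^0_{(j)}\le2D. \tag{12}$$

*Comparison with the true tree.* Let $z$ be near, with $k$ internal edges. For $j>k$ we have $z_{(j)}=0$, so $z^0_{(j)}\le D$, and (12) gives $a_j=O(\ell_{k+1})$. Applying (11) to $z$ and $z^0$, and using $a_j\ge0$, we get

$$\Pi(z|q)\le\frac{P(z)}{P(z^0)}\le\exp\big(-c\Delta+O(\ell_{k+1})\big). \tag{13}$$

If $z$ violates (ii), then $\Delta\ge C_*^2\ell_1$. For large $C_*$, (13) then gives $\Pi(z|q)\le e^{-\ell_1}$.

*Comparison with a contraction.* Suppose that $z$ contains a false split $S$. Then $z^0_S=0$, so $z_{(k)}\le z_S\le D$ and $z^0_{(k)}\le2D$. Thus $a_k=(1+o(1))\ell_k$.

Setting $z_S$ to zero gives a cell $z'$ with $k-1$ internal edges that is no farther from $z^0$. By (11), for some constant $C_2$,

$$\Pi(z|q)\le\frac{P(z)}{P(z')}\le\exp\big(-(1+o(1))\ell_k+C_2\Delta\big). \tag{14}$$

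Use (14) if $\Delta\le\ell_k/(2C_2)$, and (13) otherwise. Since $\ell_{k+1}=o(\ell_k)$, both cases give $\Pi(z|q)\le e^{-c\ell_k}\le e^{-c\ell_d}$.

Summing over cells, the trees that violate (i) or (ii) have posterior probability at most $1/n+e^{O(\ell)-c\ell_d}$. For large $n$ this is less than $e^{-\ell}=1/\log n$. $\square$

No method that eventually rejects false clades can achieve (ii) with a negative $\beta$. This is a version of the bound of Farrell (1964) for sequential tests.

**Lemma 3.2.** *Fix a star $\theta^0$ and a split $S$. There is $c_0>0$ such that no rule deciding from the first $n$ sites whether to report $S$ has both of the following properties.*

*(i) Under $\theta^0$, almost surely $S$ is reported for only finitely many $n$.*

*(ii) For all large $n$, $S$ is reported with probability at least $\frac12$ when an edge $S$ of length $c_0\sqrt{\log\log n/n}$ is added to $\theta^0$.*

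### 3.1 Concluding remarks

Good behaviour on the star tree is an inadequate test of a prior. Within the class of Theorem 2.2, passing that test forces a false clade to become certain on nearby trees, which cannot happen with an ordinary prior. Theorem 3.1 shows that a Bayesian analysis can avoid both problems once the edges are no longer treated independently. Its proof uses the substitution model only through (2).

The results are asymptotic for a fixed number of taxa. The counterexamples have long, though bounded, pendant edges, and we have not estimated the sequence lengths at which the effect appears. The scales $\ell_j$ separate very slowly, so (9) establishes what is possible and is not a tuned proposal for data analysis.

It would be useful to have a version of Theorem 3.1 with polynomial dependence on the number of taxa. We also do not know whether seven taxa are needed in Theorem 2.2, or whether (G1) can be dropped.

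## 4. Appendix: Proofs of the lemmas

*Proof of Lemma 2.1.* Apply (2) with $\theta^0=\theta_n$. Each binary topology that refines $\theta_n$ contributes at least

$$c\,e^{-C\xi^2}n^{-(m+d)/2}$$

to $\int L\,d\Pi$. The trees at distance at least $r/\sqrt n$ from $\theta_n$ contribute at most

$$Ce^{C\xi^2}\big(n^{-(m+d)/2}e^{-cr^2}+e^{-cn}\big).$$

Also $\mathbb E\xi^2\le1$.

A false split is absent from some binary refinement of $\theta_n$. Taking $r=0$ therefore gives $\Pi(S_n|q)\le1-ce^{-C\xi^2}$, and (i) follows from Markov's inequality. For (ii), every other topology lacks an edge of $\theta_n$, so we may take $r$ to be $\sqrt n$ times the shortest edge length. $\square$

*Proof of Lemma 2.4.* The function $f(q,t,s)=\sum_\sigma q(\sigma)\log p_{(t,s)}(\sigma)$ is smooth near $(p^0,0,s^0)$, where $t$ may be any small real vector. At that point its gradient in $(t,s)$ is zero and its Hessian is $-I$.

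Choose a small closed ball $\mathcal B$ about $s^0$. For $(q,t)$ near $(p^0,0)$, the Hessian of $f$ in $s$ has eigenvalues in $[-C,-c]$ throughout $\mathcal B$. By the implicit function theorem, the maximiser in $s$ is a smooth function of $(q,t)$ and lies in the ball of half the radius. Let $F(q,t)$ be the maximum value. For tree vectors $t$, comparison with Gaussian integrals gives

$$c\,n^{-m/2}e^{nF(q,t)}\le\int_{\mathcal B}e^{nf(q,t,s)}\rho(t,s)\,ds\le C\,n^{-m/2}e^{nF(q,t)}. \tag{15}$$

The function $F$ is smooth, and its Hessian in $t$ at $(p^0,0)$ is $-K$. Put $x(q)=\nabla_tF(q,0)$. For small $\delta$, for $q$ near $p^0$ and $\max_S|t_S|\le\delta$, Taylor's theorem gives

$$\big|F(q,t)-F(q,0)-x(q)\cdot t+\tfrac12t^\top Kt\big|\le\tfrac\eta2\,t^\top Kt. \tag{16}$$

If $q=p_{(u,s^0)}$, then $F(q,\cdot)$ is maximised at $u$. Hence $0=\nabla_tF(q,u)=x(q)-Ku+O(|u|^2)$, as claimed.

It remains to discard the trees outside $\{\max t\le\delta,\ s\in\mathcal B\}$. Use (2) at the star, where $\xi^2=o(n)$ with probability tending to 1. The discarded trees contribute at most $e^{-cn+o(n)}$ to $\int L\rho\,d\mu_n\,ds$. For any small $u>0$, the binary trees with internal lengths in $[u,2u]$ and $|s-s^0|\le u$ contribute at least $e^{-Cu^2n-o(n)}$, by (G2). Taking $u$ small shows that the discarded trees have posterior probability $o(1)$.

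Now (15), (16) and the substitution $y=\sqrt n\,t$ give (5). $\square$

*Proof of Lemma 2.5.* For $0<\epsilon<1\le y$, conditions (G1) and (G3) give

$$\nu_n((\epsilon,y])\le y^a\,\nu_n((\epsilon/y,1])\to0.$$

Together with (4), this shows that $Z_n(x,k)\to1$ for fixed $x$ and $k$. We can therefore choose $M\to\infty$ so slowly that $M\le\log\log n$ and $Z_n(M^2,1/M)\le2$ for large $n$.

By (G2), $\nu_n$ has mass on $(0,\infty)$. So $Z_n(x,k)$ increases continuously and strictly to infinity in $x$. It is also log-convex in $x$ and decreasing in $k$. Hence $\tau_n(k)$ exists, is unique, is at least $M^2$, and is non-decreasing in $k$.

(i) Given $\epsilon>0$, choose a small $u\le\epsilon/(4k)$. Restricting to $y\in[u\sqrt n,2u\sqrt n]$ and using (G2),

$$Z_n(\epsilon\sqrt n,k)\ge e^{\epsilon un/2-o(n)}>e^M.$$

Thus $\tau_n(k)=o(\sqrt n)$.

(ii) Let $\lambda=\sqrt{k/k'}$. By (G1), $\int g(y/\lambda)\,\nu_n(dy)\ge\lambda^a\int g\,d\nu_n$ for every measurable $g\ge0$. So $Z_n(\tau_n(k)/\lambda,k')\ge\lambda^ae^M$. Since $\log Z_n(0,k')=o(1)$, log-convexity gives, for each fixed $\epsilon>0$,

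$$\log Z_n\big((1+\epsilon)\tau_n(k)/\lambda,\ k'\big)\ge(1+\epsilon)M-O(1)>M.$$

This proves the upper bound.

For the remaining parts write $\tau=\tau_n(k)$.

(iii) The function $\log W_n$ is convex, non-decreasing and zero at 0. So for all $r\le1$, the number $\log W_n(r\tau)$ lies between 0 and $r\log W_n(\tau)$. Also $W_n(\tau)\le e^{k/2}Z_n(\tau,k)=e^{M+k/2}$.

(iv) The range $y\le1$ contributes at most $W_n(x)$ to $Z_n(x,k)$. The range $y>1$ contributes at most $e^{x-\tau+M}$. Since $W_n(x)\ge e^{\min(x,0)}$, the latter is at most $e^{M-\eta\tau}W_n(x)$. By (i), this is less than $W_n(x)$ for large $n$.

(v) Applying (iii) with $k'$ gives $W_n(\tau)\le\exp((M+k'/2)/1.1)\le e^M-1$. So the range $y>1$ contributes at least 1 to $Z_n(\tau,k)$. Replacing $\tau$ by $(1+\eta)\tau$ multiplies this contribution by at least $e^{\eta\tau}\ge e^{\eta M^2}$. $\square$

*Proof of Lemma 2.6.* Give $o$ and $o'$ a large weight $\Lambda$, and define the star by $e^{-4s_i}=w_i\sqrt\kappa/4$. We first let $\kappa\to0$, and then let $\Lambda\to\infty$.

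As $\kappa\to0$, the pattern distribution tends to the uniform one. By Parseval's identity, the Fisher information in any direction is $1+o(1)$ times the sum of the squared derivatives of the moments (1). The squared moment of a pair $\{i,j\}$ is $\kappa w_iw_j/16$, while those of larger sets are $O(\kappa^2)$. The indicator that $S$ separates $i$ from $j$ is

$$\mathbf 1_S(i)+\mathbf 1_S(j)-2\cdot\mathbf 1_S(i)\mathbf 1_S(j),$$

and its first two terms can be absorbed into the pendant coordinates. It follows that $K/\kappa\to Q$, where

$$t^\top Qt=\min_{\alpha\in\mathbb R^m}\sum_{i<j}w_iw_j\,r_{ij}^2,\qquad r_{ij}=\sum_{S\supseteq\{i,j\}}t_S-\alpha_i-\alpha_j. \tag{17}$$

The Schur complements converge because the quadratic part of (17) in $\alpha$ is positive definite. It now suffices to prove (i)–(iii) for $Q$ in place of $K/\kappa$, with $\eta/2$ in place of $\eta$, when $\Lambda$ is large.

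Let $t$ be the unit vector of an inner split $U$, and let $\alpha$ attain the minimum in (17). Then

$$Q_{US}=\sum_{i<j,\ i,j\in S}w_iw_j\,r_{ij}.$$

By symmetry, $\alpha_o=\alpha_{o'}$. Comparison with $\alpha=0$ shows that the minimum is at most $k(U)$. The terms involving $o$ and $o'$ then force $\alpha\to0$ as $\Lambda\to\infty$. For inner $S$ this gives $Q_{US}\to k(U\cap S)$, which proves (i).

For $i\in Y$, the normal equation is $2\Lambda r_{io}=-\sum_{j\in Y\setminus\{i\}}w_jr_{ij}$. So

$$\Lambda r_{io}\to-\tfrac12\mathbf 1_U(i)\,w(U\setminus\{i\}).$$

For outer $S$ we obtain

$$Q_{US}\to k(U\cap S)-\tfrac12\sum_{i\in U\cap S}w_i\,w(U\setminus\{i\})=-\tfrac12w(U\cap S)\,w(U\setminus S),$$

which proves (ii).

For (iii), write a tree vector as $t=t'+t''$, the sum of its inner and outer parts. The outer splits in its support are nested. If there are any, choose $i\in Y$ in the smallest and $j\in Y$ outside the largest. For the vector $t''$ and any $\alpha$,

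$$r_{io}-r_{io'}-r_{jo}+r_{jo'}=\sum_St''_S.$$

Each of these four pairs has weight at least $\Lambda\min_Yw$ in (17). Hence $t''^\top Qt''\ge c\Lambda|t''|^2$. The limits in (i) are non-negative and those in (ii) are finite, so as $\Lambda\to\infty$,

$$t^\top Qt\ge\sum_{S\text{ inner}}k(S)t_S^2-o(1)|t'|^2-C|t'||t''|+c\Lambda|t''|^2.$$

Since $C|t'||t''|\le\Lambda^{-1/2}|t'|^2+C^2\Lambda^{1/2}|t''|^2$, this gives (iii) for large $\Lambda$. $\square$

*Proof of Lemma 2.7.* (i) Suppose that both (I) and (II) fail throughout the interval, and put $k=\kappa_0/6$. The failure of (I) at $k$ and at $6k$ gives

$$\varphi(36k)>1.98^2\,\varphi(k)>3.92\,\varphi(k).$$

The failure of (II) at $\kappa=(5/3)^jk/6$, for $j=0,\dots,6$, gives $\varphi((5/3)^7k)<1.21^7\varphi(k)<3.8\,\varphi(k)$. Since $35.7<(5/3)^7<36$, admissibility yields

$$\varphi(36k)<3.8\sqrt{36/35.7}\;\varphi(k)<3.82\,\varphi(k),$$

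a contradiction.

(ii) By rescaling $\varphi$ we may take $\kappa=1$. Clearly $k(S^*)\to6$ as $\omega\to0$. We must bound

$$\mathcal R(S)=\frac{H(S)}{H(S^*)}\cdot\frac{\varphi(k(S^*))}{\varphi(k(S))}$$

away from 1. Call $S\setminus E$ the *core* of $S$. There are three cases, and all the estimates are uniform over admissible $\varphi$.

*The core has at most one taxon.* Then $k(S)=O(\omega)$ and $H(S)\le15k(S)$. The second factor of $\mathcal R(S)$ is at most $\sqrt{k(S^*)/k(S)}$, so $\mathcal R(S)=O(\sqrt\omega)$.

*The core has at least two taxa and is not $\{1,2,3,4\}$.* With an error of $O(\omega)$, we may set $\omega=0$. In Design I we have $H(S^*)=2$, $H(S)\le1$ and $k(S)\ge1$. So (I) gives

$$\mathcal R(S)\le\frac{\varphi(6)}{2\varphi(1)}\le0.99.$$

In Design II we have $H(S^*)=20$. The possibilities are as follows, with (II) used in the last row.

| Size of core | $k(S)$ | Largest $H(S)$ | Bound on $\mathcal R(S)$ |
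|---|---|---|---|
| 2 | 1 | 8 | $8\sqrt6/20<0.98$ |
| 3 | 3 | 10 | $10\sqrt2/20<0.71$ |
| 4 | 6 | 13 | $13/20$ |
| 5 | 10 | 24 | $24/(20\times1.21)<0.992$ |

*The core is $\{1,2,3,4\}$.* Then $S$ is obtained from $S^*$ by deleting $j\ge1$ taxa of $E$. We have $k(S^*)-k(S)=4j\omega+O(\omega^2)$, so the second factor of $\mathcal R(S)$ is at most $1+j\omega/3+O(\omega^2)$. The first factor is $1-j\omega+O(\omega^2)$ in Design I, and $1-\frac9{10}j\omega+O(\omega^2)$ in Design II. Thus $\mathcal R(S)\le1-\omega/2$ for small $\omega$.

So we may take $\omega$ sufficiently small and $\eta_0=\omega/2$. $\square$

*Proof of Lemma 3.2.* Suppose that such a rule exists, and put $n_i=i!$. Let $\mathbb P_0$ be the law of the sites on $\theta^0$, and let $\mathbb P_i$ be their law on the tree in (ii) with $n=n_i$. The divergence of $\mathbb P_i$ from $\mathbb P_0$ is at most $Cc_0^2(\log i)/n_i$ per site.

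By (i), we can choose $i_0$ so that the $\mathbb P_0$-probability of a report at any $n\ge n_{i_0}$ is at most $\frac18$. Let $E_i$ be the event that $n_i$ is the first of $n_{i_0},n_{i_0+1},\dots$ at which $S$ is reported.

On the first $n_{i-1}$ sites, the divergence of $\mathbb P_i$ from $\mathbb P_0$ tends to 0, and so does their total variation distance. Hence (ii) gives $\mathbb P_i(E_i)\ge\frac14$ for large $i$. The data-processing inequality for the first $n_i$ sites gives

$$\mathbb P_i(E_i)\log\frac1{\mathbb P_0(E_i)}\le Cc_0^2\log i+\log2.$$

Thus $\mathbb P_0(E_i)\ge\frac1{16}\,i^{-4Cc_0^2}$. For small $c_0$ these probabilities have an infinite sum, which is impossible because the events $E_i$ are disjoint. $\square$
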